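# When Internal Feedback Never Settles: A Sharp KL Threshold for RLIF Training Dynamics under Pattern Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li and Zou model reinforcement learning from internal feedback (RLIF) as selection among reasoning patterns with fixed success rates, and describe its outcome by a single limiting policy. Their model gives every response the same length. We determine how far this description extends when lengths range over $[L_-,L_+]$. If the KL coefficient satisfies $\beta\ge 1/L_- -1/L_+$, the policy gradient flow converges to a unique stationary policy for every base model and any number of patterns. This threshold cannot be lowered. For every smaller positive $\beta$ and every $\epsilon>0$, we construct a base model whose accuracy rises above $1-\epsilon$ and falls below $\epsilon$ infinitely often. The behavior survives perturbations of the instance and sampled gradients. It occurs with three patterns of 200, 400 and 200 tokens at $\beta=0.001$. At every positive $\beta$ below the threshold, four types of patterns suffice for chaos.

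## 1 Introduction

Reinforcement learning (RL) has become a standard way to improve the reasoning of language models. When no verifier is available, RLIF rewards a response by the model's own confidence, commonly its *self-certainty* averaged over tokens [2]. Such training often helps at first and hurts later [1, 3, 4].

Chen, Li and Zou [1] explain this with a question–pattern–answer model in which training changes only the choice of reasoning pattern. All their responses have two tokens, so they drop the length normalization as a constant. The confidence of the selection token then contributes equally to every pattern, and RLIF becomes RL with a fixed reward. This gives a Gibbs formula for the final policy and an account of one rise and one fall in accuracy. Their experiments, however, show unstable pattern frequencies under RLIF. It is natural to ask whether a final policy must exist.

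We keep their tabular policy, frozen success rates and continuous-time training, and allow patterns to differ in length. The confidence of the selection token is now worth more to a short pattern than to a long one. This single feedback term can prevent convergence.

Our contributions are as follows.

- **A sharp threshold.** Every instance with lengths in $[L_-,L_+]$ converges if and only if $\beta\ge 1/L_- -1/L_+$ (Theorems 2 and 3).
- **Endless collapse and recovery.** Below the threshold, accuracy can cross almost all of $[0,1]$ forever. This holds on an open set of instances, including one that satisfies the uniform-base and majority-vote assumptions of [1]. It also holds with sampled gradients (Theorem 3 and Corollary 4).
- **Chaos.** Below the threshold, the rescaled accuracy can obey any equation $\chi(d/dt)\,y=y^2$, with $\chi$ a monic polynomial, up to arbitrarily small error. In particular, the flow can contain a Smale horseshoe (Theorem 5 and Corollary 6).

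## 2 Related Works

**Theory of internal rewards.** Besides [1], the closest result is that of Lu et al. [4]. They construct a self-certainty example in which the probability of a correct response has one maximum and then decreases to zero. He et al. [3] interpret intrinsic rewards as convergence toward a sharpened initial distribution. Hwang and Hwang [5] find a potential for an agreement reward with smoothing, and deduce that every trajectory converges. These analyses all describe training that settles. To our knowledge, neither persistent oscillation nor a sharp KL threshold for convergence has been proved for self-certainty.

**Learning dynamics.** For fixed rewards, linear convergence of entropy-regularized softmax policy gradient is due to Mei et al. [6]. This corresponds to the equal-length case of Theorem 2. The principle that enough regularization stabilizes a self-dependent objective appears in performative prediction [7]. Chaos is known for several interacting learners [8, 9], whereas our system is one softmax trained with infinitesimal steps. Our route to chaos uses two older ideas: placing eigenvalues through a rank-one feedback term [10], and rescaling near a nilpotent equilibrium [11, 12].

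## 3 Preliminaries

**RLIF.** For a question $q$ and response $y$, the self-certainty reward [2] is

$$
\frac1{|y|}\sum_{i=1}^{|y|}\mathrm{KL}\big(U\,\|\,\pi_\theta(\cdot\mid q,y_{<i})\big).
$$

As in [1, Section 5.1], $U$ is uniform on the tokens admissible at that step. Training ascends the expected reward minus $\beta\,\mathrm{KL}(\pi_\theta\|\pi^{\rm ref})$, starting from the base model $\pi^{\rm ref}$. We assume $\beta>0$ throughout.

The reward is evaluated at the current policy but is not differentiated. This is the usual policy gradient convention, and the one used in the gradient computations of [1].

## 4 Theoretical Characterization of RLIF Training Dynamics

We first extend the framework of [1] and describe its stationary policies. We then analyze the two sides of the threshold. Proofs are deferred to Appendix A.

### 4.1 A Framework with Unequal Lengths

**Abstract reasoning process.** The first token selects a pattern $r\in\{1,\dots,K\}$ with probability $\pi_r=\mathrm{softmax}(\theta)_r$. The rest of the response has a frozen distribution. Pattern $r$ has total length $L_r$ and success rate $p_r$, so the accuracy is $\mathrm{ACC}=\langle\pi,p\rangle$.

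We normalize the logits to lie in $H=\{\theta:\sum_r\theta_r=0\}$. On $H$, the self-certainty of the first token equals

$$
c(\theta)=\log\Big(\frac1K\sum_r e^{\theta_r}\Big).
$$

The expected reward of pattern $r$ is therefore $R_r(\theta)=b_r+c(\theta)/L_r$, where the constant $b_r$ is the contribution of the later tokens.

An *instance* is a tuple $(L,p,b,\theta^{\rm ref})$. Patterns have the same *type* if they agree in all four entries. Their logits then remain equal along the flow below.

**Optimization.** The policy gradient flow is

$$
\dot\theta_r=\pi_r\big(Q_r-\langle\pi,Q\rangle\big),\qquad Q_r=R_r(\theta)-\beta\log\frac{\pi_r}{\pi_r^{\rm ref}},\qquad \theta(0)=\theta^{\rm ref}. \tag{1}
$$

It preserves $H$. We fix integers $3\le L_-<L_+$ and write

$$
\Delta=\frac1{L_-}-\frac1{L_+},\qquad \sigma=\frac{\Delta}{\beta}.
$$

### 4.2 The Stationary Policy

A point $\theta\in H$ is stationary exactly when

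$$
\pi_r\ \propto\ \pi_r^{\rm ref}\exp\big(R_r(\theta)/\beta\big). \tag{2}
$$

With equal lengths, $c(\theta)$ cancels and (2) is the formula of [1, Section 5.2]. Otherwise it is a fixed-point equation. The next lemma lets us design an instance by prescribing a solution.

**Lemma 1 (Realization).** *Fix $\beta$, lengths $L_r\ge3$, success rates $p_r\in(0,1)$, and $\theta^{\rm ref},\theta^*\in H$. There is a base model with these data for which $\theta^*$ is stationary. It has two possible answers and is a last-token tabular policy as in [1]. Even if all its logits follow the policy gradient flow, only the selection logits move.*

Thus the fixed-success-rate assumption holds automatically in our constructions.

### 4.3 Training Dynamic Analysis: Two Regimes

**Theorem 2 (Regime 1: Global Convergence).** *Suppose all lengths lie in $[L_-,L_+]$ and $\beta\ge\Delta$. Then (2) has a unique solution $\theta^*\in H$, and the flow (1) converges to it exponentially fast.*

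The rate depends on the instance, but the condition involves only the lengths. The next theorem shows that the condition is best possible, even among instances with a unique stationary policy.

**Theorem 3 (Regime 2: Endless Collapse and Recovery).** *Let $0<\beta<\Delta$ and $0<\epsilon<1/2$. Choose positive integers $M,K$ with*

$$
M+1<\sigma M<K. \tag{3}
$$

*There is an instance with a uniform base policy, $M$ patterns of length $L_+$ and $K-M$ patterns of length $L_-$, such that:*

1. *Equation (2) has a unique solution.*
2. *The flow converges to a periodic orbit on which $\min\mathrm{ACC}<\epsilon$ and $\max\mathrm{ACC}>1-\epsilon$.*
3. *For some $T<\infty$, every time interval of length $T$ contains a time with $\mathrm{ACC}<\epsilon$ and a time with $\mathrm{ACC}>1-\epsilon$. This remains true after every sufficiently small perturbation of $(p,b,\theta^{\rm ref})$.*

*If $K>2M$, the base accuracy exceeds $1/2$.*

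Since $\sigma>1$, we can always satisfy (3) with $K>2M$. The correct answer is then the base model's majority answer, as assumed in [1, Section 5.4].

The oscillation also survives sampling. Consider REINFORCE on the selection logits, started at $\theta^{\rm ref}$:

$$
\theta_{k+1}=\theta_k+\eta_k\,Q_{r_k}(\theta_k)\,\nabla\log\pi_{r_k}(\theta_k),\qquad r_k\sim\pi(\theta_k).
$$

**Corollary 4 (Sampled Gradients).** *For the instance of Theorem 3 there is a constant $C$ with the following property. For any deterministic positive steps with $\sum_k\eta_k=\infty$, with probability at least $1-C\sum_k\eta_k^2$, each of the events $\mathrm{ACC}<\epsilon$ and $\mathrm{ACC}>1-\epsilon$ occurs infinitely often.*

### 4.4 Chaotic Accuracy Curves

The construction for Theorem 3 uses three types. More types allow more complicated behavior at the same values of $\beta$.

**Theorem 5 (Prescribed Accuracy Dynamics).** *Let $0<\beta<\Delta$. Let $\chi$ be a monic real polynomial of degree $n\ge1$, let $\mathcal B\subset\mathbb R^n$ be a closed ball, and let $\epsilon>0$. There is an instance with $n+1$ types and lengths in $\{L_-,L_+\}$, together with constants $c_0$, $c_1\ne0$ and $c_2>0$, for which*

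$$
y(t)=c_1\big(\mathrm{ACC}(\theta(c_2t))-c_0\big)
$$

*has the following property. Viewed as a function of the current policy, $Y=(y,y',\dots,y^{(n-1)})$ maps an open set of type-constant policies diffeomorphically onto a neighborhood of $\mathcal B$. In these coordinates the flow is*

$$
\chi(d/dt)\,y=y^2+E(Y),\qquad \|E\|_{C^1(\mathcal B)}\le\epsilon .
$$

**Corollary 6 (Chaos).** *For every $0<\beta<\Delta$, some instance with four types has a compact invariant set on which the flow is topologically equivalent to a suspension of the full shift on two symbols.*

Such a set has positive topological entropy and infinitely many periodic orbits. It also contains trajectories that approach neither a point nor a cycle. By Lemma 1, each of its points is the base policy of an instance with the same vector field.

Both type counts are minimal. With two types the flow is one-dimensional and monotone. With three it is planar and has no horseshoe.

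## 5 Case Studies

### 5.1 A Single Long Pattern

When only one pattern is long, the threshold halves.

**Proposition 7.** *Let $K\ge3$, with one pattern of length $L_+$ and the others of length $L_-$. If $\beta\ge\Delta/2$, the flow converges to a unique stationary policy. If $\Delta/K<\beta<\Delta/2$, some such instance satisfies the conclusions of Theorem 3.*

Take lengths $(200,400,200)$ and $\beta=0.001$, the typical coefficient quoted in [1]. Then $\sigma=2.5$, so there is an instance whose accuracy moves between below 1% and above 99% forever. At $\beta=0.00125$, every instance with these lengths converges.

Informally, the cycle involves a dominant short pattern, a rare long pattern and a much rarer short pattern.

1. A small gain by the long pattern lowers the certainty of the selection token. This hurts the short patterns more, so the long pattern takes over.
2. The rare short pattern then slowly fades. Self-certainty is sensitive to small probabilities, so it rises until the first short pattern regains control.
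3. The rare patterns recover, certainty falls, and the cycle repeats.

### 5.2 Natural Policy Gradient

**Proposition 8.** *On the instances of Theorem 3, the natural policy gradient flow $\dot\theta_r=Q_r-\frac1K\sum_iQ_i$ converges to the stationary policy from every starting point.*

The same policy therefore attracts one algorithm and is unstable for the other. For the agreement reward with smoothing, in contrast, linear stability is the same under both [5].

## 6 Conclusions and Limitations

The description of RLIF by one limiting policy extends to all instances with lengths in $[L_-,L_+]$ exactly when $\beta\ge1/L_- -1/L_+$. Below this value, collapse and recovery can alternate forever, and the dynamics can be chaotic.

These are worst-case results, and we do not claim that this mechanism causes the instability observed in [1]. The model omits the advantage normalization and clipping of GRPO. Our chaotic sets have small amplitude and are not attractors, and Corollary 6 relies on a published computer-assisted theorem. We leave open the exact threshold for an arbitrary fixed list of lengths.

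## A Deferred Proofs

Put $s_r=1/(\beta L_r)$ and $a=\theta^{\rm ref}+b/\beta$. Then (1) becomes

$$
\dot\theta_r=\beta\pi_r\big(A_r-\langle\pi,A\rangle\big),\qquad A(\theta)=a+c(\theta)s-\theta. \tag{4}
$$

Adding a multiple of $\mathbf 1$ to $a$ or to $s$ does not change the flow. On all of $\mathbb R^K$, the function $c$ is convex, has gradient $\pi$, and satisfies $c(\theta+t\mathbf 1)=c(\theta)+t$.

### A.1 Proof of Lemma 1

Give pattern $r$ two private tokens at each position $2,\dots,L_r-1$, followed by one of the two answers. Let both tokens at a position have the same next-token distribution, with the final one equal to $(p_r,1-p_r)$.

A distribution $(v,1-v)$ has self-certainty $-\frac12\log(4v(1-v))$, which ranges over $[0,\infty)$. By choosing the distribution of the second token, we can give $b_r$ any sufficiently large value. Take

$$
b=\beta\big(\theta^*-\theta^{\rm ref}-c(\theta^*)s\big)+B\mathbf 1
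$$

with $B$ large. Then $A(\theta^*)$ is a constant vector, so $\theta^*$ is stationary.

All continuations of a given pattern receive the same reward, so the reward gradient for their logits is zero. Their KL gradient is also zero at the reference values. Hence these logits never move. ∎

### A.2 Proof of Theorem 2

We construct a coordinatewise increasing curve through the stationary point, and use it as a moving lower barrier.

Since $\max s-\min s\le1$, every probability vector $\pi$ satisfies

$$
\pi_r\le 1+s_r-\langle\pi,s\rangle\le2. \tag{5}
$$

Define

$$
\gamma(\xi)=a+\xi s+\big(\xi-c(a+\xi s)\big)\mathbf 1,\qquad \xi\in\mathbb R .
$$

Then $c(\gamma(\xi))=\xi$, and $A(\theta)$ is a constant vector exactly when $\theta$ lies on this curve. Moreover $\gamma_r'=1+s_r-\langle\pi(\gamma),s\rangle$. By (5), we have $0<\gamma_r'\le2$ and $\sum_r\gamma_r'\ge1$. The curve therefore meets $H$ at exactly one point $\theta^*=\gamma(\xi^*)$.

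Since $\gamma_r(\xi)\le\xi+\log K$, we can choose $\xi_0<\xi^*$ with $\gamma(\xi_0)<\theta(0)$ in every coordinate. Let $m>0$ be the minimum of all softmax probabilities on the compact set $\{\theta\ge\gamma(\xi_0),\ \sum_r\theta_r\le0\}$. Set

$$
\kappa=\beta m^3/4,\qquad \xi(t)=\xi^*-(\xi^*-\xi_0)e^{-\kappa t},\qquad v(t)=\theta(t)-\gamma(\xi(t)).
$$

We claim that all coordinates of $v$ stay positive. Otherwise, at the first time that some $v_r$ vanishes, we have $v\ge0$ and $\dot v_r\le0$. Put $\delta=c(\theta)-\xi$. Convexity gives

$$
\langle\pi(\theta),v\rangle\ \ge\ \delta\ \ge\ \langle\pi(\gamma(\xi)),v\rangle\ \ge\ m\sum_i v_i\ \ge\ m(\xi^*-\xi).
$$

Up to a constant vector, $A(\theta)=\delta s-v$. Using (5),

$$
\dot\theta_r=\beta\pi_r\Big[(s_r-\langle\pi,s\rangle)\delta+\langle\pi,v\rangle\Big]\ge\beta\pi_r^2\delta\ge4\kappa(\xi^*-\xi).
$$

But $\frac{d}{dt}\gamma_r(\xi(t))\le2\kappa(\xi^*-\xi)$. Hence $\dot v_r>0$, a contradiction.

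It follows that $\theta_r(t)-\theta_r^*\ge-2(\xi^*-\xi(t))$ for every $r$. These differences sum to zero, so

$$
\|\theta(t)-\theta^*\|_1\le4K(\xi^*-\xi_0)e^{-\kappa t}.\qquad∎
$$

### A.3 Dynamics of Pattern Types

Consider types $j=0,\dots,n$, with $w_j$ patterns of type $j$ and total probability $P_j$. By Lemma 1, we may prescribe any positive stationary distribution $P^*$. We shift $s$ so that $s_j=\sigma$ for short types and $s_j=0$ for long types.

Let $z=\theta-\theta^*$, with one coordinate per type, and let $x=c(\theta)-c(\theta^*)$. In the time variable $\beta t$, equation (4) becomes

$$
w_j\dot z_j=P_j\big(A_j-\langle P,A\rangle\big),\qquad A_j=s_jx-z_j, \tag{6}
$$

$$
x=f(z):=\log\sum_jP_j^*e^{z_j},\qquad P_j=P_j^*e^{z_j-x},
$$

on $H_w=\{z:\sum_jw_jz_j=0\}$. This system makes sense for all positive real $w$. Multiplying $w$ by a constant only rescales time.

Put $\lambda_j=P_j^*/w_j$ and $k_j=1+s_j-\langle P^*,s\rangle$, so that $\langle P^*,k\rangle=1$. On $\mathbb R^{n+1}$, the Jacobian at the origin is

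$$
(Jz)_j=\lambda_j\big(k_j\langle P^*,z\rangle-z_j\big).
$$

Its kernel is spanned by $k$, and its image lies in $H_w$. The rank-one determinant formula gives

$$
\frac{\det(\mu I-J)}{\prod_i(\mu+\lambda_i)}=1-\sum_j\frac{P_j^*k_j\lambda_j}{\mu+\lambda_j}=\mu\sum_j\frac{P_j^*k_j}{\mu+\lambda_j}.
$$

The characteristic polynomial of $J$ on $H_w$ is therefore

$$
\sum_jP_j^*k_j\prod_{i\ne j}(\mu+\lambda_i). \tag{7}
$$

### A.4 Proof of Theorem 3

We trap the flow in an annulus without equilibria, and then show that every periodic orbit has large amplitude. Take

$$
w=(1,\ M,\ K-M-1),\qquad s=(\sigma,0,\sigma),\qquad p=(1-\tfrac\epsilon4,\ \tfrac\epsilon4,\ 1-\tfrac\epsilon4).
$$

By (3), $w_2\ge1$. The uniform policy has accuracy above $1/2$ when $K>2M$. Steps 1 and 2 hold for any positive $P^*$.

**Step 1: A unique equilibrium.** Let $s^\circ$ be $s$ minus its $w$-weighted mean. Its largest entry is $\tau=\sigma M/K<1$. An equilibrium satisfies $z=xs^\circ$, and hence $x=f(xs^\circ)$. The right side vanishes at $x=0$ and has derivative at most $\tau$. So $z=0$ is the only equilibrium. Every solution of (2) is constant on types, so this proves statement 1.

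By (7), the determinant of $J$ on the plane $H_w$ is

$$
\lambda_0\lambda_1\lambda_2\sum_jw_jk_j=\lambda_0\lambda_1\lambda_2\,K\big(1-\langle P^*,s^\circ\rangle\big)>0. \tag{8}
$$

**Step 2: A trapping polygon.** Let $B=\max_j\log(1/P_j^*)$. On $H_w$ we have $\max_jz_j\ge0$, so $x\ge-B$. Convexity gives $\langle P,z\rangle\ge x$. Thus, for $j\in\{0,2\}$,

$$
A_j-\langle P,A\rangle=\sigma P_1x+\langle P,z\rangle-z_j\ge-(1+\sigma)B-z_j .
$$

Fix $C>\max\{(1+\sigma)B,\ \|z(0)\|_\infty\}$. For these two types, $\dot z_j>0$ whenever $z_j=-C$.

Put $S=z_0+w_2z_2=-Mz_1$, $v=z_0-z_2$ and $I_j=P_jP_1(A_j-A_1)$. Equation (6) gives

$$
\dot S=I_0+I_2,\qquad \dot v=I_0-\frac{I_2}{w_2}-\Big(1+\frac1{w_2}\Big)P_0P_2v .
$$

Suppose $S>0$. Both $z_0$ and $z_2$ lie within $|v|$ of $S/(K-M)$, and $x\le\max(z_0,z_2)$. Since $\sigma M<K$, for $j\in\{0,2\}$ we obtain

$$
A_j-A_1=\sigma x-z_j+z_1\le\Big(\frac{\sigma-1}{K-M}-\frac1M\Big)S+(\sigma+1)|v|<(\sigma+1)|v|.
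$$

In the derivative of $S\pm v/2$, the coefficients of $I_0$ and $I_2$ lie in $[1/2,3/2]$. Therefore, wherever $\pm v=|v|$,

$$
\frac{d}{dt}\Big(S\pm\frac v2\Big)<\frac{|v|}2P_0P_2\Big[3(\sigma+1)\Big(\frac{P_1}{P_0}+\frac{P_1}{P_2}\Big)-1\Big].
$$

On $\{z_0,z_2\ge-C\}$ we have $P_1/P_j\le e^{B+C-S/M}$. The bracket is thus negative once $S$ exceeds some $S_0>0$. The part of this region with $S\le S_0$ is bounded. Hence, for large $V$, the field points strictly into the compact polygon

$$
\Omega=\{z\in H_w:\ z_0\ge-C,\ z_2\ge-C,\ S+|v|/2\le V\}
$$

along every face. For large $V$, its interior also contains $0$ and $z(0)$.

**Step 3: The choice of $P^*$.** Take $P^*=(1-u-\delta,\ u,\ \delta)$, and use the coordinates $d=z_1-z_0$ and $z_2$ on $H_w$. The field (6) extends smoothly to $\delta=0$. There $\dot z_2=0$, and on the line $z_2=0$,

$$
\dot d=\Big(1+\frac1M\Big)P_0P_1\,g(d),\qquad g(d)=\Big(\frac{\sigma M}{M+1}-1\Big)d-\sigma\log(1-u+ue^d).
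$$

The coefficient of $d$ is positive by (3). Let $D=\log(4/(u\epsilon))$. Then $\log(1-u+ue^D)\le\log(1+4/\epsilon)$, while $D\to\infty$ as $u\to0$. Fix $u\le\epsilon/2$ with $g(D)>0$. Since $g$ is concave and $g(0)=0$, there is $\kappa>0$ such that $\dot d\ge2\kappa d$ for $d\in[0,D]$.

The origin is an equilibrium for every $\delta$. So on bounded sets the field differs from its value at $\delta=0$ by $O(\delta\|z\|)$. On the triangle $\mathcal T=\{0\le d\le D,\ |z_2|\le\eta d\}$, this yields

$$
\dot d\ge(2\kappa-C'\eta-C'\delta)\,d,\qquad |\dot z_2|\le C'\delta d,
$$

where $C'$ does not depend on the small parameters $\eta$ and $\delta$. Choose $\eta$ small, and then $0<\delta\le u\epsilon/4$ small, so that on $\mathcal T\setminus\{0\}$,

$$
\dot d\ge\kappa d,\qquad |\dot z_2|<\eta\kappa d,\qquad z_2\le z_1=\frac{d-w_2z_2}{M+1}.
$$

A trajectory in $\mathcal T\setminus\{0\}$ must then leave through the side $d=D$. Hence every trajectory that meets the half-line $\{z_2=0,\ d>0\}$ contains a point with $d\ge D$ and $z_2\le z_1$. At that point,

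$$
1-P_1\le\frac{P_0+P_2}{P_1}\le\frac{e^{-D}+\delta}{u}\le\frac\epsilon2. \tag{9}
$$

On the opposite half-line $\{z_2=0,\ d<0\}$ we have $z_1=\min_jz_j\le x$, so

$$
P_1\le u\le\epsilon/2. \tag{10}
$$

At $\delta=0$, the trace of the Jacobian on $H_w$ is at least $2\kappa$. Decrease $\delta$ if necessary so that the trace is positive. By (8), both eigenvalues then have positive real part.

**Step 4: The periodic orbit.** Since $P_0^*>1/2$ and $w_0=1$, the stationary policy is not uniform, so $z(0)\ne0$. Remove from $\Omega$ a small open ellipse around the origin whose boundary the field crosses strictly outward. This leaves a compact trapping annulus $\mathcal N$ that has no equilibrium and contains $z(0)$ in its interior.

By the Poincaré–Bendixson theorem, every trajectory in $\mathcal N$ converges to a periodic orbit. A periodic orbit surrounds an equilibrium, which must be the origin, so it meets both half-lines. By (9) and (10), its accuracy takes a value at most $3\epsilon/4$ and a value at least $1-3\epsilon/4$. This proves statement 2.

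**Step 5: Robustness.** A perturbation may split the types, so we return to all $K$ coordinates. For patterns $r,r'$ of the same type, the unperturbed field satisfies

$$
\frac{d}{dt}\big(e^{-z_r}-e^{-z_{r'}}\big)=\pi_r^*e^{-x}(z_r-z_{r'}).
$$

The right side has the opposite sign to $e^{-z_r}-e^{-z_{r'}}$. Write $\bar z$ for the vector of type averages, and define

$$
\mathcal N_\rho=\big\{z\in H:\ \bar z\in\mathcal N,\ \ |e^{-z_r}-e^{-z_{r'}}|\le\rho\ \text{ for all } r,r' \text{ of the same type}\big\}.
$$

These compact sets decrease to $\mathcal N$ as $\rho\to0$. The field points strictly inward on the new faces by the identity above. For small $\rho$, it does so on the other faces by continuity.

By Step 4, the trajectory from each point of $\mathcal N$ achieves both $\mathrm{ACC}<\epsilon$ and $\mathrm{ACC}>1-\epsilon$ in finite time. These are open conditions. By compactness, for small $\rho$ there is one time $T$ within which both are achieved from every point of $\mathcal N_\rho$, with a uniform margin.

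Small perturbations of $(p,b,\theta^{\rm ref})$ preserve strict inward pointing and these finite-time inequalities. They also keep the initial point inside $\mathcal N_\rho$. The perturbed trajectory stays in $\mathcal N_\rho$ forever, which proves statement 3. ∎

### A.5 Proof of Corollary 4

We use the standard ODE method [13] with the set $\mathcal N_\rho$ and time $T$ from Step 5. The sampled gradient has conditional mean equal to the field (1), and it is bounded on the closed unit neighborhood $\mathcal U$ of $\mathcal N_\rho$.

Let $Z_k$ be the sum of the step-weighted sampling errors, stopped when the iterates leave $\mathcal U$. This is a martingale with $\mathbb E\|Z_k\|^2\le C_1\sum_i\eta_i^2$. By Doob's inequality, $\sup_k\|Z_k\|\le\zeta$ with probability at least $1-C_1\zeta^{-2}\sum_i\eta_i^2$. We take $C=\max(C_1,1)/\zeta^2$, for a constant $\zeta<1$ fixed below. We may assume $\sum_i\eta_i^2\le\zeta^2$, since otherwise the claim is vacuous.

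Split the iterations into blocks whose total step lies in $[T,T+1]$. On the event above, consider a block that starts in $\mathcal N_\rho$. The discrete Gronwall inequality keeps its iterates within $C_2\zeta$ of the flow from the same point, up to and including any first exit from $\mathcal U$. For small $\zeta$, no exit occurs.

At times in $[T,T+1]$, the flow maps $\mathcal N_\rho$ into a compact subset of its interior. So for small enough $\zeta$, the block ends in $\mathcal N_\rho$. Since every step is at most $\zeta$, the uniform margin also ensures that the block achieves both accuracy inequalities. Induction over the infinitely many blocks completes the proof. ∎

### A.6 Proof of Theorem 5

We place the eigenvalues near zero, show that the quadratic term does not vanish, and rescale. We allow real $w$ until the last step.

**Step 1: Placing the eigenvalues.** Set $\lambda_j=j$ for $1\le j\le n$, and take $\lambda_0>n$ large. For a monic real polynomial $\psi$ of degree $n$, Lagrange interpolation gives

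$$
\psi(\mu)=\sum_j\rho_j\prod_{i\ne j}(\mu+\lambda_i),\qquad \rho_j=\frac{\psi(-\lambda_j)}{\prod_{i\ne j}(\lambda_i-\lambda_j)},\qquad \sum_j\rho_j=1 .
$$

For $\psi=\mu^n$, all $\rho_j$ are nonzero, $\rho_0>0>\rho_n$, and $\rho_j=O(1/\lambda_0)$ for $j\ge1$. Since $\sigma>1$, we can fix $\lambda_0$ so that

$$
0<\nu:=\sum_{\rho_j<0}|\rho_j|<\frac{(\sigma-1)^2}{4\sigma}.
$$

These signs and inequalities persist for $\psi$ near $\mu^n$.

Make type $j$ long if $\rho_j<0$ and short otherwise. Let $u>0$ be the smaller root of $u(\sigma-1-\sigma u)=\nu$. Define

$$
P_j^*=\frac{\rho_j}{1+\sigma u}\ \ \text{(short)},\qquad P_j^*=\frac{\rho_j}{1+\sigma u-\sigma}\ \ \text{(long)},\qquad w_j=\frac{P_j^*}{\lambda_j}.
$$

All these numbers are positive. The long types have total mass $u$. The short types have mass $(1+\nu)/(1+\sigma u)=1-u$. Hence $P^*$ is a distribution, and the denominators defining $P_j^*$ are exactly the numbers $k_j$. By (7), the characteristic polynomial is $\psi$. The construction is smooth in $\psi$.

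**Step 2: Accuracy as a coordinate.** Give short types success rate $3/4$ and long types success rate $1/4$. Let $h=\langle P-P^*,p\rangle$.

At $\psi=\mu^n$, the restriction of $J$ to $H_w$ is nilpotent. It has a nonzero kernel, so $k\in H_w$. Also

$$
dh(0)\,k=\mathrm{Cov}_{P^*}(p,s)>0 .
$$

The common kernel in $H_w$ of the functionals $dh(0)J^i$, $0\le i<n$, is $J$-invariant. If it were nonzero, it would contain $k$. It is therefore zero.

Thus $(h,\dot h,\dots,h^{(n-1)})$ are coordinates on a fixed neighborhood of the origin for all $\psi$ near $\mu^n$, and they depend smoothly on $\psi$. By the Cayley–Hamilton theorem, the flow in these coordinates is

$$
\psi(d/dt)\,h=G_\psi(h,\dot h,\dots,h^{(n-1)}),\qquad G_\psi(0)=0,\quad \nabla G_\psi(0)=0 .
$$

**Step 3: The quadratic term.** At $\psi=\mu^n$, write $G_\psi(\xi,0,\dots,0)=\alpha\xi^2+O(\xi^3)$. We claim that $\alpha\ne0$.

Let $z(\xi)$ be the point with coordinates $(\xi,0,\dots,0)$. The field there is $O(\xi^2)$, so $z'(0)$ is a nonzero multiple of $k$. Since $\langle P^*,k\rangle=1$, the function $x=f(z(\xi))$ has nonzero derivative at $0$.

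If $\alpha=0$, the field along this curve is $O(\xi^3)$. By (6), $xs-z$ is then a constant vector up to $O(\xi^3)$. Since $k-s$ is constant and $k,z\in H_w$, this gives $z=xk+O(\xi^3)$. Consequently

$$
x=f(z)=x+\tfrac12\mathrm{Var}_{P^*}(s)\,x^2+O(\xi^3).
$$

This is impossible, because both lengths occur and so the variance is positive.

**Step 4: Rescaling.** For small $\omega>0$, take $\psi(\mu)=\omega^n\chi(\mu/\omega)$ and $y(t)=\alpha\omega^{-n}h(t/\omega)$. Then

$$
\chi(d/dt)\,y=\frac{\alpha}{\omega^{2n}}\,G_\psi\Big(\frac{\omega^ny}{\alpha},\frac{\omega^{n+1}y'}{\alpha},\dots,\frac{\omega^{2n-1}y^{(n-1)}}{\alpha}\Big).
$$

As $\omega\to0$, we have $\psi\to\mu^n$, and the coordinate patch eventually covers any given ball. By Taylor's theorem, the right side converges to $y^2$ in $C^1$ on that ball.

Fix $\omega$ so that the error is at most $\epsilon/2$ on a ball slightly larger than $\mathcal B$. Keeping $P^*$ and $s$ fixed, replace $w$ by a nearby rational vector. By continuity, the error on $\mathcal B$ stays below $\epsilon$. Clearing denominators only rescales time, and Lemma 1 realizes the resulting instance. ∎

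### A.7 Proof of Corollary 6

We use three published facts.

1. For some $\nu>0$, the Michelson equation $v'''+v'+v^2/2=\nu^2$ has orbits homoclinic to its equilibria $(\pm\sqrt2\nu,0,0)$ [14].
2. Suppose an analytic flow on $\mathbb R^3$ has an orbit homoclinic to an equilibrium with eigenvalues $\lambda$ and $\rho\pm i\omega$, where $\omega\ne0$, $\lambda\rho<0$ and $|\rho|<|\lambda|$. Then it has a compact hyperbolic invariant set on which it is equivalent to a suspension of the full two-shift [15].
3. Such a hyperbolic set persists, up to topological equivalence, under perturbations that are $C^1$-small on a neighborhood of it [16, Section 18.2].

The Michelson equilibria have characteristic polynomials $\mu^3+\mu\pm\sqrt2\nu$. Each has one real root $\lambda\ne0$ and two nonreal roots with real part $-\lambda/2$. Facts 1 and 2 therefore give a hyperbolic horseshoe.

The substitution $v=\sqrt2\nu-2y$ turns the equation into $y'''+y'+\sqrt2\nu y=y^2$. Apply Theorem 5 with $\chi(\mu)=\mu^3+\mu+\sqrt2\nu$ and a ball that contains the horseshoe in its interior. Fact 3 completes the proof. ∎

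### A.8 Proofs of Propositions 7 and 8

**Proposition 7.** The second claim is Theorem 3 with $M=1$. For the first, let $\sigma\le2$ and let pattern $1$ be the long one. The curve $\gamma$ of Appendix A.2 satisfies $\sum_r\gamma_r'\ge K-\sigma>0$, so there is a unique stationary point.

Use (6) with one coordinate per pattern, and define

$$
W(z)=\sum_r\frac{1-(1+z_r)e^{-z_r}}{\pi_r^*}.
$$

Each summand is nonnegative and tends to infinity as $z_r\to-\infty$. Hence $W$ has compact sublevel sets in $H$. Since $\sum_rz_r=0$,

$$
\dot W=e^{-x}\big(-\sigma xz_1-\|z\|_2^2\big).
$$

Let $z\ne0$. If $xz_1\ge0$, then $\dot W<0$. Otherwise we use $\min z<x<\max z$. Some $z_r$ with $r\ne1$ has the sign of $x$ and satisfies $|z_r|>|x|$. Then $-\sigma xz_1<2|z_rz_1|\le\|z\|_2^2$, and again $\dot W<0$. Therefore $z\to0$. ∎

**Proposition 8.** Use one coordinate per pattern, with $s^\circ$ and $\tau<1$ as in Appendix A.4. In the time variable $\beta t$, the natural gradient flow is $\dot z=f(z)s^\circ-z$. Its solution is

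$$
z(t)=\xi(t)s^\circ+e^{-t}z(0),\qquad \dot\xi=f(z)-\xi,\qquad \xi(0)=0 .
$$

The function $f$ is 1-Lipschitz in the maximum norm, and $\xi\mapsto f(\xi s^\circ)$ vanishes at $0$ and has derivative at most $\tau$. So the upper right derivative of $|\xi|$ is at most $-(1-\tau)|\xi|+e^{-t}\|z(0)\|_\infty$. Hence $\xi\to0$ and $z\to0$. ∎
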